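\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\biboptions{sort&compress}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kk}{\langle k\rangle}
\newcommand{\knn}{\langle k_\mathrm{nn}\rangle}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{A Sharp Lower Bound for Cooperation on Preferential Attachment Networks with Exponent at Most Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Prisoner's Dilemma with benefit $b$, cost $c$, summed payoffs and death-birth updating. The network grows by preferential attachment with $m\ge2$ links per new vertex, repeated links being allowed, so that $\kk=2m$. We take the limit of weak selection first and that of large size second. For degree exponents $2<\gamma\le3$, the mean-field condition $b/c>\knn$ predicts that the critical value of $b/c$ diverges. We prove that it converges in probability to a constant strictly between $\kk-1$ and $2\kk-1$. The lower bound cannot be improved, because the constant tends to $\kk-1$ as $\gamma\downarrow2$. Hence a scale-free network can need a smaller benefit than every regular network of the same mean degree. For $\kk=4$ this happens whenever $2<\gamma\le2.2$. For large $m$ we also find the critical value for all $\gamma>2$, up to a bounded error. Its leading term is largest for the Barab\'asi--Albert network, where it equals $2\kk$.
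\end{abstract}
\begin{keyword}
Cooperation\sep Death-birth process\sep Scale-free networks\sep Coalescing random walks
\end{keyword}

\end{frontmatter}

\section{Introduction}

A cooperator gives up part of its own payoff for the sake of others, and in a well-mixed population selection works against it. A network can change this, because cooperators that descend from one another tend to be neighbors \cite{NM}. For death-birth updating under weak selection, Ohtsuki et al.~\cite{Ohtsuki} found the rule $b/c>k$, where $b$ is the benefit, $c$ is the cost and $k$ is the degree. On connected regular networks with $N>2k$ vertices the rule is a theorem, the exact critical ratio being $(N-2)/(N/k-2)$ \cite{Taylor,Chen}.

The role of hubs has been harder to settle. They help cooperation in the simulations of Ref.~\cite{Santos}, which use another update rule, and their effect depends on whether payoffs are summed or averaged \cite{MFH}. Konno~\cite{Konno} treated death-birth updating with summed payoffs. By pair and mean-field approximations for networks without degree correlations, he obtained the condition
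\begin{align}
b/c>\knn=\langle k^2\rangle/\kk .\label{eq:konno}
\end{align}
He concluded that regular networks are better for cooperation than scale-free networks of the same mean degree. He also concluded that cooperation is impossible in an infinite scale-free network with exponent $2<\gamma\le3$, where $\knn$ diverges. The scale-free networks on which he tested Eq.~\eqref{eq:konno} were grown by preferential attachment \cite{BA,DMS}, with $\gamma=7.5$.

Allen et al.~\cite{Allen} later expressed the critical ratio of any finite network through coalescence times of random walks; see also Ref.~\cite{McAvoy}. These times solve a linear system with order $N^2$ unknowns. For averaged payoffs, Allen et al.\ gave special clusters of stars whose critical ratio is below $\kk$. However, in their numerical survey of 1.3 million random networks, which included preferential attachment, every positive critical ratio exceeded $\kk$. For large heterogeneous networks there are mean-field estimates \cite{Meng}, and there are rigorous bounds when the link weights at every vertex have the same sum \cite{Iso}. To our knowledge, the limit of the critical ratio on preferential attachment networks has not been determined.

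We determine it for the game of Ref.~\cite{Konno}, with $m\ge2$ links per new vertex. For $2<\gamma\le3$ the limit $\theta$ is not random, although the degrees of the largest hubs remain so, and
\begin{align}
\kk-1<\theta<2\kk-1,\qquad \lim_{\gamma\downarrow2}\theta=\kk-1 .\label{eq:main}
\end{align}
Thus these networks can do better than regular ones, and Eq.~\eqref{eq:main} says exactly how much better. Preferential attachment produces degree correlations \cite{Barrat}, so it lies outside the assumption under which Eq.~\eqref{eq:konno} was derived. Our result shows that neither of the two conclusions above extends to it. For large $m$ we also obtain $\theta=\kk F(\gamma)+O(1)$ for all $\gamma>2$, with an explicit function $F$ that has its maximum at $\gamma=3$.

Section~\ref{sec:model} defines the model. Sections~\ref{sec:eq} to \ref{sec:cond} derive the limiting condition, and section~\ref{sec:int} explains it informally. Section~\ref{sec:which} proves Eq.~\eqref{eq:main} and the formula for large $m$. Section~\ref{sec:concl} concludes. Two lemmas about the random network are proved in the appendices.

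\section{Model}\label{sec:model}

Fix an integer $m\ge2$ and a real number $A>-m$. We start with vertices $1$ and $2$ and with $m$ links from $2$ to $1$. Each vertex $t=3,\dots,N$ then sends out $m$ links, one at a time. A link goes to $i<t$ with probability proportional to $k_i+A$, where $k_i$ is the current degree. Repeated links are kept. This is the standard sequential form \cite{BBCS,Hofstad} of the growth rule used in Ref.~\cite{Konno}, where the growth starts from a complete network instead. The mean degree tends to $2m$, which we denote by $\kk$, and the degree exponent is $\gamma=3+A/m$. We put
\begin{align}
\eps=\gamma-2,\qquad \alpha=m+A=m\eps,\qquad \kappa=2m+A,\qquad \chi=\frac m\kappa=\frac1{\gamma-1}.
\end{align}

Each vertex holds a cooperator or a defector. Along each of its links, a cooperator pays $c>0$ and the player at the other end receives $b>0$. The fitness of a player is $1-w$ plus $w$ times its total payoff. In one step a uniformly chosen player $i$ dies. It is replaced by a copy of a neighbor $j$, chosen with probability proportional to $n_{ij}$ times the fitness of $j$, where $n_{ij}$ is the number of links between $i$ and $j$. Let $\rho_\mathrm{C}$ be the fixation probability of one uniformly placed cooperator. It equals $1/N$ at $w=0$. We say that the network \emph{favors cooperation} if $d\rho_\mathrm{C}/dw>0$ at $w=0$.

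We use the notation
\begin{align}
P_{ij}=\frac{n_{ij}}{k_i},\qquad W=\sum_ik_i,\qquad Q=\sum_ik_i^2,\qquad \pi_i=\frac{k_i}W,\qquad \nu_i=\frac{k_i^2}Q .
\end{align}
A \emph{walk} jumps at rate one according to $P$. Its transition matrix is $p_t=e^{-tL}$, where $L=I-P$. The coalescence time $\tau_{ij}$ is twice the expected meeting time of independent walks from $i$ and $j$. Thus $\tau_{ii}=0$, and $\tau_{ij}=1+\frac12(P\tau+\tau P^\top)_{ij}$ for $i\ne j$. We write
\begin{align}
\tau_i^{rr'}=\bigl(P^r\tau(P^{r'})^\top\bigr)_{ii},\qquad \tau_i^+=1+\tau_i^{10},\qquad \bar\tau=\sum_{i,j}\pi_i\pi_j\tau_{ij}.
\end{align}
Our starting point is the formula of Allen et al.\ for summed payoffs \cite[Appendix~J.1 of the arXiv version]{Allen}. On every connected weighted network,
\begin{gather}
\rho_\mathrm{C}=\frac1N+w\,\frac{b\cB-c\,\cC}{2NW}+O(w^2),\label{eq:fix}\\
\cB=\sum_ik_i^2(\tau_i^{21}-\tau_i^{10}),\qquad \cC=\sum_ik_i^2\tau_i^{20}.
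\end{gather}
It is convenient to study
\begin{align}
\eta_N=\frac{\cB}{\cB+\cC}.
\end{align}
When $\cB+\cC>0$, cooperation is favored if and only if $\eta_N>c/(b+c)$. If $\eta_N>0$, this reads $b/c>1/\eta_N-1$.

The derivation runs as follows. We first rewrite $\cB$ and $\cC$ exactly. We then describe the network as seen from a vertex drawn from $\nu$. Such a vertex is an ordinary one if $\gamma>3$ and a hub if $\gamma\le3$. Finally, we use the fast mixing of the walk to show that this local picture determines the limit of $\eta_N$.

\section{The equations for coalescence times}\label{sec:eq}

Including the diagonal, the equations for $\tau$ are
\begin{align}
\tau_{ij}=1+\tfrac12(P\tau+\tau P^\top)_{ij}-\delta_{ij}\tau_i^+ .\label{eq:rec}
\end{align}
Averaging with the weights $\pi_i\pi_j$ gives the known identity \cite{Allen}
\begin{align}
\sum_i\pi_i^2\tau_i^+=1 .\label{eq:kac}
\end{align}
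Multiply Eq.~\eqref{eq:rec} by $P$ on the left, and then also by $P^\top$ on the right. Since $P_{ii}=0$, the diagonal entries give
\begin{align}
\tau_i^{10}=1+\tfrac12(\tau_i^{20}+\tau_i^{11}),\qquad
\tau_i^{11}=1+\tau_i^{21}-\sum_lP_{il}^2\tau_l^+ .\label{eq:two}
\end{align}
Let $\tilde k_i=\sum_jn_{ij}^2$, which equals $k_i$ if $i$ has no repeated link. Equations~\eqref{eq:kac} and \eqref{eq:two} yield
\begin{align}
\cB&=\sum_ik_i^2(\tau_i^{11}-\tau_i^{10})+\sum_i\tilde k_i\tau_i^+-Q,\label{eq:B}\\
\cB+\cC&=\sum_i(k_i^2+\tilde k_i)\tau_i^+-4Q=W^2+\sum_i\tilde k_i\tau_i^+-4Q.\label{eq:BC}
\end{align}

Next we differentiate $p_t\tau p_t^\top$, use Eq.~\eqref{eq:rec}, and integrate from $T\ge0$ to infinity. The result is
\begin{align}
\bar\tau-(p_T\tau p_T^\top)_{ij}=2\int_T^\infty\Bigl(\sum_v\tau_v^+p_t(i,v)p_t(j,v)-1\Bigr)dt .\label{eq:green}
\end{align}
By Eq.~\eqref{eq:two}, $\tau_i^{20}+2=2\tau_i^{10}-\tau_i^{11}=-(L\tau L^\top)_{ii}$. We apply $L$ to both indices of Eq.~\eqref{eq:green} at $T=0$. This removes the constants and gives $\tau_i^{20}+2=2\sum_v\tau_v^+\int_0^\infty\dot p_t(i,v)^2dt$. Since $k_i\dot p_t(i,v)=k_v\dot p_t(v,i)$, we arrive at
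\begin{align}
\frac{\cC+2Q}{W^2}=2\int_0^\infty\sum_v\pi_v^2\tau_v^+\sum_i\dot p_t(v,i)^2\,dt .\label{eq:C}
\end{align}

\section{Neighborhoods of ordinary vertices and of hubs}\label{sec:nbhd}

The first lemma collects the global properties that we need. It is proved in \ref{app:gap}.

\begin{lemma}\label{lem:global}
Let $m\ge2$ and $\gamma>2$.
\begin{enumerate}
\item[(a)] There is $g>0$ such that, with probability tending to one, every nonzero eigenvalue of $L$ is at least $g$.
\item[(b)] For each $s>0$ we have $\E k_i^s=O((N/i)^{s\chi})$, uniformly in $i\le N$.
\end{enumerate}
\end{lemma}

By (b), there is $\delta>0$ such that $Q\le N^{2-\delta}$ with probability tending to one. If $\gamma>3$, then (b) with $2<s<\gamma-1$ shows that the squared degree of a uniform vertex is uniformly integrable.

Give vertex $i$ the \emph{position} $(i/N)^\chi$. We call its older neighbors \emph{parents} and its younger neighbors \emph{children}. The \emph{P\'olya point tree} is generated outward from a root $o$ at position $U^\chi$. Here and below, each $U$ is a new uniform variable on $(0,1)$. A vertex at position $y$ independently produces the following new neighbors.
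\begin{itemize}
\item It produces $m$ parents, or $m-1$ if it was itself produced as a child. Each has position $yU^{1/\eps}$.
\item It produces children at the points of a Poisson process on $(y,1)$ of intensity $\xi/y$. Here $\xi$ is a Gamma variable of unit scale. Its shape is $\alpha+1$ if the vertex was produced as a parent, and $\alpha$ otherwise.
\end{itemize}
For shape $\alpha$, the number of new children therefore has the negative binomial law
\begin{align}
\mathrm{NB}_{\alpha,y}(j)=\frac{\Gamma(\alpha+j)}{\Gamma(\alpha)\,j!}\,y^\alpha(1-y)^j,\qquad j\ge0 .\label{eq:nb}
\end{align}
We use the following local limit theorem. For every bounded continuous function of a rooted ball of fixed radius, marked with positions, the average over all $N$ roots converges in probability to the expectation on the P\'olya point tree. The limit was found by Berger et al.~\cite{BBCS}. For this form and for all $A>-m$, see Refs.~\cite{GHHR} and \cite[Chapter~5]{Hofstad}.

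That theorem does not cover hubs, whose neighbors are a vanishing fraction of the network. We therefore define a \emph{branch}. It is the tree generated by the rules above from one vertex $l$, which has a uniform position on $(0,1)$ and is treated as a child. Its missing parent is the hub, and the link to the hub counts in $k_l$. Consider a discrete-time random walk that starts at the hub and, each time it leaves the hub, enters a new independent branch. Let $M_j$ be the probability that it is at the hub after $j$ steps. The next lemma is proved in \ref{app:hub}.

\begin{lemma}\label{lem:hub}
Let $m\ge2$ and $2<\gamma\le3$. For each $j\ge0$, in probability,
\begin{align}
\sum_i\nu_i\sum_v\bigl((P^j)_{iv}-M_j\delta_{iv}\bigr)^2\longrightarrow0 .\label{eq:hub}
\end{align}
\end{lemma}

For each $i$, the numbers $(P^j)_{ii}$ are the moments of a probability measure on $[-1,1]$. Hence $M_j=\E\lambda^j$ for a random variable $\lambda\in[-1,1]$. Its law is symmetric, because a branch is a tree and so the odd moments vanish.

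\section{Coalescence times in a large network}\label{sec:large}

On networks that mix quickly, coalescence times are governed by the probability of avoiding an early meeting. This idea is well established. See Ref.~\cite{Hermon} for the configuration model, and Ref.~\cite{Cooper} for bounds in terms of $W^2/Q$. We need a version that is accurate under the weights $\nu$ and that allows large hubs.

For $r=0,1$, start two independent walks from the laws $P(i,\cdot)$ and $P^r(i,\cdot)$. Let $u_i^r(T)$ be the probability that they do not meet during $[0,T]$.

\begin{lemma}\label{lem:meet}
Consider a sequence of connected networks with $W=O(N)$ and $Q\le N^{2-\delta}$, in which all nonzero eigenvalues of $L$ are at least $g$. Then $\bar\tau\to\infty$, and there is a constant $K=K(g)$ with the following properties.
\begin{enumerate}
\item[(a)] For large $N$, the numbers $\bar\tau$ and $\tau_i^+$ are all at most $KW^2/Q$.
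\item[(b)] For $r=0,1$ and each $T>0$, $\ \limsup_N\sum_i\nu_i\,|\tau_i^{1r}/\bar\tau-u_i^r(T)|\le Ke^{-gT}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $|f|\le\beta$ on the spectrum of $L$. The matrix $S_{iv}=(k_i/k_v)^{1/2}f(L)_{iv}$ is symmetric and has norm at most $\beta$. Also $k_i^2f(L)_{iv}^2=k_ik_vS_{iv}^2\le\frac12(k_i^2+k_v^2)S_{iv}^2$. Therefore
\begin{align}
\sum_i\nu_i\sum_vf(L)_{iv}^2\le\beta^2 .\label{eq:frob}
\end{align}

Let $\tau^*=1+\max_{i,j}\tau_{ij}$. At $t=2g^{-1}\ln W$ we have $p_t(i,v)\le(1+1/W)\pi_v$ for all $i$ and $v$. With Eq.~\eqref{eq:kac} this gives
\[
N^\delta\le W^2/Q\le\tau^*\le1+2t+(1+1/W)^2\bar\tau .
\]
Hence $\bar\tau\to\infty$ and $\tau^*/\bar\tau\to1$.

Consider functions of $(i,v)$, with the $\ell^2$ norm weighted by $\nu_i\tau_v^+$. The function $\pi_v$ has norm one by Eq.~\eqref{eq:kac}. The function $(P^rp_t)_{iv}-\pi_v$ has norm at most $\sqrt{\tau^*}e^{-gt}$ by Eq.~\eqref{eq:frob}. Equation~\eqref{eq:green} and the Cauchy--Schwarz inequality now give, for $r,r'\in\{0,1\}$,
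\begin{align}
\Bigl|\bar\tau-\sum_i\nu_i\bigl(P^rp_T\,\tau\,(P^{r'}p_T)^\top\bigr)_{ii}\Bigr|\le6g^{-1}\tau^*e^{-gT}.\label{eq:tail}
\end{align}

For (a), take $r=r'=0$ and fix $T$ with $6g^{-1}e^{-gT}\le1/3$. Subtract Eq.~\eqref{eq:green} at time $T$ from the same equation at time $0$, and use $\nu_ip_t(i,v)^2=\nu_vp_t(v,i)^2$. For large $N$ we get
\[
\frac{\bar\tau}2\le\sum_i\nu_i(p_T\tau p_T^\top)_{ii}\le2\int_0^T\sum_v\nu_v\tau_v^+\sum_ip_t(v,i)^2dt\le\frac{2TW^2}Q .
\]
This proves (a), because $\tau_i^+\le\tau^*$.

For (b), let $X$ and $Y$ be the two walks in the definition of $u_i^r(T)$, continued independently after they meet. The Markov property at time $T$ gives
\[
|\tau_i^{1r}-\bar\tau u_i^r(T)|\le2T+\E|\tau_{X_TY_T}-\bar\tau|
\le2T+2(\tau^*-\bar\tau)+\bigl(\bar\tau-\E\tau_{X_TY_T}\bigr).
\]
We average over $\nu$, apply Eq.~\eqref{eq:tail}, and divide by $\bar\tau$.
\end{proof}

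\section{The limiting condition for cooperation}\label{sec:cond}

Let $\lambda'$ be an independent copy of $\lambda$. Let $R_{ij}$ be the probability that independent walks from $i$ and $j$ on the P\'olya point tree ever meet.

\begin{theorem}\label{thm:limit}
Let $m\ge2$ and $\gamma>2$. As $N\to\infty$, $\eta_N$ converges in probability to the constant
\begin{align}
\eta&=\E\,\frac{(\lambda-\lambda')^2}{4-(\lambda+\lambda')^2}&&\text{if }\gamma\le3,\label{eq:eta1}\\
\eta&=\frac{\E\sum_{l\ne l'}(R_{ol}-R_{ll'})}{\E\bigl[(k_o+1)\sum_l(1-R_{ol})\bigr]}&&\text{if }\gamma>3.\label{eq:eta2}
\end{align}
Here $0/0$ is read as $0$ in Eq.~\eqref{eq:eta1}, and $l,l'$ run over the neighbors of $o$ in Eq.~\eqref{eq:eta2}. If $\eta>0$, put $\theta=1/\eta-1$. Then the probability that the network favors cooperation tends to one when $b/c>\theta$ and to zero when $b/c<\theta$.
\end{theorem}

\begin{proof}
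By passing to subsequences, we may assume that the hypotheses of Lemma~\ref{lem:meet} hold almost surely for large $N$. When $\gamma\le3$ we may also assume that Eq.~\eqref{eq:hub} holds almost surely for all $j$. Since $Q=o(W^2)$, Eq.~\eqref{eq:BC} gives $\cB+\cC\ge W^2/2$ for large $N$. So the last statement follows from the convergence of $\eta_N$.

Let $\gamma\le3$. The weights $\omega_v=\pi_v^2\tau_v^+$ sum to one, and $\omega_v\le K\nu_v$ by Lemma~\ref{lem:meet}(a). Hence Eq.~\eqref{eq:hub} also holds with $\omega$ in place of $\nu$. Its case $j=1$ says that $\sum_i\tilde k_i\tau_i^+=o(W^2)$. Therefore
\begin{align}
(\cB+\cC)/W^2\longrightarrow1 .\label{eq:sum}
\end{align}
Now expand $\dot p_t=(P-I)e^{-t}\sum_jt^jP^j/j!$. Each row of $P^j$ has Euclidean norm at most one. So for fixed $t$, Eq.~\eqref{eq:hub} shows that the integrand in Eq.~\eqref{eq:C} tends to $\bigl(\E[(1-\lambda)e^{-t(1-\lambda)}]\bigr)^2$. By Eq.~\eqref{eq:frob} the integrand is at most $4Ke^{-2gt}$. Dominated convergence and $\E\lambda=0$ give
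\[
\frac{\cC}{W^2}\longrightarrow\E\,\frac{2(1-\lambda)(1-\lambda')}{2-\lambda-\lambda'}
=1-\E\,\frac{(\lambda-\lambda')^2}{2(2-\lambda-\lambda')} .
\]
Averaging over $(\lambda,\lambda')$ and $(-\lambda,-\lambda')$ turns the last expectation into Eq.~\eqref{eq:eta1}.

Let $\gamma>3$. For fixed $T$, $u_i^r(T)$ is a uniform limit of functions of finite balls around $i$. We apply the local limit theorem, the uniform integrability of the squared degree, and Lemma~\ref{lem:meet}(b), and then let $T\to\infty$. This shows that in Eqs.~\eqref{eq:B} and \eqref{eq:BC}, divided by $N\bar\tau$, the averages over $i$ converge to expectations on the tree, with the replacements
\[
\frac{\tau_i^{10}}{\bar\tau},\ \frac{\tau_i^+}{\bar\tau}\ \to\ 1-\frac1{k_o}\sum_lR_{ol},\qquad
\frac{\tau_i^{11}}{\bar\tau}\ \to\ 1-\frac1{k_o^2}\sum_{l,l'}R_{ll'},\qquad \tilde k_i\to k_o .
\]
Since $R_{ll}=1$, the limits of $\cB/(N\bar\tau)$ and $(\cB+\cC)/(N\bar\tau)$ are the numerator and the denominator of Eq.~\eqref{eq:eta2}. The denominator is positive, because $W^2\ge Q\bar\tau/K\ge N\bar\tau/K$.
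\end{proof}

We show in section~\ref{sec:which} that $\eta>0$ whenever $\gamma\le3$. In that range Eqs.~\eqref{eq:fix} and \eqref{eq:sum} also give the size of the effect of selection:
\begin{align}
\frac{d\rho_\mathrm{C}}{dw}\Big|_{w=0}\longrightarrow\frac{m\,(b-\theta c)}{\theta+1}\qquad\text{in probability.}
\end{align}

\section{Intuition: Why does the degree of a hub drop out?}\label{sec:int}

This section is informal and is not used in the proofs. The reasoning behind Eq.~\eqref{eq:konno} is that a cooperator pays for all of its links, but has only one more cooperating neighbor than a defector has. For a hub the second part fails. A neighbor of degree $k$ copies the hub with probability about $1/k$ at each update. A cooperating hub therefore converts a positive fraction of its neighbors, and its benefit grows with its degree just as its cost does.

Suppose that a walk at a neighbor of the hub steps back with probability $1/H$ and is otherwise lost in the network. Measure the coalescence times at the hub in units of $\bar\tau$. Then
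\[
\tau^{20}=1-\frac1H,\qquad \tau^{11}=\frac{\tau^{10}}H+1-\frac1H,\qquad \tau^{10}=\frac{\tau^{20}+\tau^{11}}2 .
\]
The ratio of the cost term $\tau^{20}$ to the benefit term $\tau^{11}-\tau^{10}$ comes out as $2H-1$. When $\gamma$ is close to $2$, almost every neighbor of a hub has degree $m$, and its other links lead to vertices of large degree. Then $H\approx m$, and the ratio is close to $2m-1=\kk-1$.

\section{Which exponents are the best and the worst for cooperation}\label{sec:which}

Let $J=k_l-m$ be the number of children of the first vertex of a branch. Integrating Eq.~\eqref{eq:nb} over $y$ gives $\Pr(J=j)=\alpha/((\alpha+j)(\alpha+j+1))$, so that $\Pr(J\ge j)=\alpha/(\alpha+j)$. The harmonic mean $H$ of $k_l$ is thus given by
\begin{align}
\frac1H=\E\frac1{k_l}=\sum_{j\ge0}\frac{\alpha}{(\alpha+j)(\alpha+j+1)(m+j)} .\label{eq:H}
\end{align}

\begin{theorem}\label{thm:bound}
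Let $m\ge2$ and $2<\gamma\le3$. Then $\eta>0$, and the following hold.
\begin{enumerate}
\item[(a)] $\frac32H-1\le\theta\le2H-1$.
\item[(b)] $2m-1<\theta<4m-1$, and $\theta\to2m-1$ as $\gamma\downarrow2$.
\item[(c)] $\theta<2m$ whenever
\[
\gamma-2\le\frac{m-1}{m(2m+1)\left(\frac12+\dots+\frac1m\right)} .
\]
For $m=2$ this is $\gamma\le2.2$. In contrast, $\theta>3m-2\ge2m$ at $\gamma=3$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: bounds on $\eta$ from the moments of $\lambda$.} We have $\E\lambda^2=M_2=1/H$. The variance $V=M_4-M_2^2$ of $\lambda^2$ is the probability of a first return to the hub at step four:
\begin{align}
V=\E\Bigl[\frac1{k_l^2}\sum_{v}\frac1{k_v}\Bigr],\label{eq:V}
\end{align}
where $v$ runs over the neighbors of $l$ other than the hub. Equation~\eqref{eq:eta1} can be written as
\begin{align}
\eta=\frac1{2H}+\frac14\,\E\,\frac{(\lambda^2-\lambda'^2)^2}{4-(\lambda+\lambda')^2}.\label{eq:split}
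\end{align}
Hence $\eta\ge1/(2H)$, which is the upper bound in (a).

Put $S=\lambda^2+\lambda'^2$ and $Z=4\lambda^2\lambda'^2$. For $S<2$, the average of the fraction in Eq.~\eqref{eq:eta1} over the sign of $\lambda'$ is $(S(4-S)-Z)/((4-S)^2-Z)$. This is at most $S/3$ if and only if
\[
S(4-S)(S-1)\le(3-S)Z .
\]
For $S\le1$ the inequality is clear. For $S>1$ it follows from $Z\ge4(S-1)$, $S(4-S)\le4$ and $3-S\ge1$. For $S=2$ the average is $1/2$, which is also at most $S/3$. Thus $\eta\le2/(3H)$, and (a) is proved.

We need a second upper bound on $\eta$. Put $x=1-\lambda^2$ and $x'=1-\lambda'^2$. For $S<2$, the average of $1/(4-(\lambda+\lambda')^2)$ over the sign of $\lambda'$ is
\[
\frac{4-S}{(4-S)^2-Z}=\frac{2+x+x'}{8(x+x')+(x-x')^2}\le\frac1{4(x+x')}+\frac18 .
\]
We have $\E(x-x')^2=2V$ and $\E x=1-1/H\ge1/2$. Moreover,
\[
\E\frac{(x-x')^2}{x+x'}\le2\,\E(\sqrt x-\sqrt{x'})^2\le4\,\E(\sqrt x-\sqrt{\E x})^2\le\frac{4V}{\E x}\le8V .
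\]
Inserting these estimates in Eq.~\eqref{eq:split}, we obtain $\eta\le1/(2H)+9V/16$.

\emph{Step 2: a bound on $V$.} Define
\begin{align}
\Delta=\frac1m-\frac1H=\E\frac{J}{m(m+J)}=\sum_{j\ge1}\frac{\alpha}{(\alpha+j)(m+j-1)(m+j)}>0 .\label{eq:Delta}
\end{align}
The children of $l$ have degree at least $m$. They contribute at most $\E[J/(m(m+J)^2)]\le\Delta/(m+1)$ to Eq.~\eqref{eq:V}.

Let $v$ be one of the $m-1$ parents of $l$ in the branch. Its position $z$ has density
\[
\eps z^{\eps-1}\int_z^1y^{-\eps}dy\le\eps\,\frac{1-z}z .
\]
Given $z$, the probability that $k_v=m+j$ is
\[
\mathrm{NB}_{\alpha+1,z}(j-1)=\frac{z}{\alpha(1-z)}\;j\;\mathrm{NB}_{\alpha,z}(j),\qquad j\ge1 .
\]
The factors $(1-z)/z$ cancel, and $\eps/\alpha=1/m$. Hence
\[
\E\frac1{k_v}\le\frac1m\int_0^1\sum_j\frac j{m+j}\,\mathrm{NB}_{\alpha,z}(j)\,dz=\Delta .
\]
So the parents contribute at most $(m-1)\Delta/m^2\le\Delta/(m+1)$. Altogether $V\le2\Delta/(m+1)$, and Step 1 gives
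\begin{align}
\frac1{2m}-\frac\Delta2\ \le\ \eta\ \le\ \frac1{2m}-\frac\Delta2+\frac{9\Delta}{8(m+1)}\ \le\ \frac1{2m}-\frac\Delta8 .\label{eq:sandwich}
\end{align}
In particular, $\theta>2m-1$.

\emph{Step 3: estimates of $H$.} By Eq.~\eqref{eq:Delta},
\[
\Delta<\alpha\sum_{j\ge1}\frac1{j(m+j-1)(m+j)}=\frac{\gamma-2}{m-1}\Bigl(\frac12+\dots+\frac1m\Bigr).
\]
Thus $\Delta\to0$ as $\gamma\downarrow2$, and Eq.~\eqref{eq:sandwich} gives $\theta\to2m-1$. Under the condition in (c) we have $\Delta<1/(m(2m+1))$. Then $\eta>1/(2m+1)$, that is, $\theta<2m$.

At $\gamma=3$, Eq.~\eqref{eq:H} reads $1/H=m\sum_{k\ge m}1/(k^2(k+1))$. Summing the inequalities
\[
\frac1{k^2}-\frac1{(k+1)^2}<\frac2{k^2(k+1)}<\frac1{k(k-\frac13)}-\frac1{(k+1)(k+\frac23)}
\]
gives $2m-\frac23<H<2m$. By (a), $\theta>3m-2$ at $\gamma=3$. Finally, Eq.~\eqref{eq:Delta} shows that $H$ increases with $\gamma$. Hence $H<2m$ and $\theta<4m-1$ for all $\gamma\le3$.
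\end{proof}

Part (a) shows where degree correlations enter. If the neighbors of a hub had the degree law of a random link end, their harmonic mean degree would be $\kk$, and $\frac32H-1$ would exceed $\kk$. Under preferential attachment, $H$ instead falls to $\kk/2$ as $\gamma\downarrow2$.

For large $m$ we can compare all exponents. Put $d(y)=1+\eps(1/y-1)$, and define
\begin{align}
F(\gamma)=\Bigl(\int_0^1\frac{dy}{d(y)}\Bigr)^{-1}\quad(2<\gamma\le3),\qquad\quad
F(\gamma)=\frac{3+2a}{2+a+s}\quad(\gamma>3),
\end{align}
where
\[
a=\frac{\gamma-2}{\gamma-3},\qquad
s=(1+\eps)\int_0^1\frac{y^{\eps-1}\bigl[y+\eps(1-\eps)(1-y)-\eps^2\ln y\bigr]}{d(y)}\,dy .
\]
For $2<\gamma<3$ the first formula equals $(3-\gamma)^2/\bigl(3-\gamma+(\gamma-2)\ln(\gamma-2)\bigr)$.

\begin{theorem}\label{thm:large}
There are absolute constants $m_0$ and $K_0$ such that, for all $m\ge m_0$ and all $\gamma>2$, we have $\eta>0$ and
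\[
|\theta-2mF(\gamma)|\le K_0,\qquad \theta>2m-1 .
\]
The function $F$ increases from $1$ to $2$ on $(2,3]$, and $40/39\le F(\gamma)<2$ for $\gamma>3$.
\end{theorem}

\begin{proof}
All implied constants in this proof are absolute. It is enough to prove the statements about $F$ and the estimate $\eta=1/(2mF)+O(m^{-2})$. The bound $\theta>2m-1$ then follows from Theorem~\ref{thm:bound} if $\gamma\le3$, and from $F\ge40/39$ if $\gamma>3$.

Let $\gamma\le3$. By Eq.~\eqref{eq:sandwich}, $\eta=1/(2H)+O(m^{-2})$. The variable $J$ has the law of the integer part of $\alpha(1/U-1)$. So $k_l$ can be coupled to be within one of $m\,d(U)$, and $1/H=1/(mF)+O(m^{-2})$. The function $d(y)$ increases with $\eps$, from $1$ at $\eps=0$ to $1/y$ at $\eps=1$. This gives the statement about $F$.

Let $\gamma>3$ and $m\ge3$. On the tree, each jump shortens the distance between two walks with probability at most $1/m$. Hence $R_{ij}\le(m-1)^{-\mathrm{dist}(i,j)}$. It follows that $R_{ll'}=O(m^{-2})$ for $l\ne l'$. Conditioning on the first jump gives $R_{ol}=1/(2k_o)+1/(2k_l)+O(m^{-2})$. Equation~\eqref{eq:eta2} becomes
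\begin{align}
\eta=\frac{\E\sum_l(1+k_o/k_l)}{2\,\E\sum_lk_o}+O(m^{-2})
=\frac{\E[2+k_o/k_v+k_v/k_o]}{2\,\E[k_o+k_v]}+O(m^{-2}),\label{eq:links}
\end{align}
where $v$ is a parent of the root. In the second equality we counted each link from its younger end. This is the mass-transport principle, which holds for every local limit of finite networks.

Let $y$ and $z$ be the positions of $o$ and $v$. Their joint density is $\eps(1+\eps)z^{\eps-1}$ on $0<z<y<1$. Given the positions, $k_o$ and $k_v$ are independent, with means $m\,d(y)$ and $m\,d(z)+1/z$. Since $\eps>1$, we have $1/y\le d(y)$ and $1/z\le d(z)$. By Eq.~\eqref{eq:nb}, each variance is at most the mean divided by the position, and hence at most $1/m$ times the squared mean. We use the identity
\[
\E\frac1k-\frac1{\E k}=\E\frac{(k-\E k)^2}{k(\E k)^2}
\]
together with $k\ge m$. It shows that the conditional means of $1/k_o$ and $1/k_v$ are $1/(m\,d(y))+O(m^{-2})$ and $1/(m\,d(z))+O(m^{-2})$.

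Direct integration gives
\[
\E\,d(y)=2,\qquad \E[d(z)\mid y]=1+a\,d(y),\qquad \E\Bigl[\frac1{d(y)}+\frac{d(y)}{d(z)}\Bigr]=s .
\]
The last numerator in Eq.~\eqref{eq:links} is therefore $2+a+s+O(a/m)$, and the denominator is $2m(3+2a)(1+O(1/m))$. This gives $\eta=1/(2mF)+O(m^{-2})$.

Clearly $F<2$. Also $d(z)\ge d(y)\ge1$, and $\Pr(d(y)\ge2)=(\eps/(1+\eps))^{1+\eps}\ge1/4$. Hence $s\le15/8$. Since $a>1$, we obtain $F\ge40/39$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have studied death-birth updating with summed payoffs on sequential preferential attachment networks with $m\ge2$, letting $w\to0$ and then $N\to\infty$. The results are the following.

(i) For $2<\gamma\le3$ the critical ratio converges to a finite constant $\theta<2\kk-1$, although $\knn$ diverges. A large number of players is therefore no obstacle to cooperation on these networks.

(ii) In the same range $\theta>\kk-1$. For each $m$ this lower bound is the best possible one, since it is approached as $\gamma\downarrow2$.

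(iii) For $\gamma$ close to $2$ these networks have a smaller critical ratio than regular networks of the same mean degree. For $\gamma=3$ they have a larger one. The comparison thus changes sign within one game and one growth rule.

(iv) For large $m$ we have $\theta=\kk F(\gamma)+O(1)$ for all $\gamma>2$, and the lower bound in (ii) holds for all these exponents. To leading order, the worst exponent for cooperation is $\gamma=3$.

For small $m$ and $\gamma>3$ we have proved the limit formula \eqref{eq:eta2}, but neither its positivity nor the lower bound. We give no rate of convergence in $N$, and we expect the convergence to be slow when $\gamma$ is near $2$ or $3$. Trees ($m=1$) and a fixed intensity of selection are not covered.

\appendix

\section{The spectral gap and the degree moments}\label{app:gap}

We prove Lemma~\ref{lem:global}. Part (a) adapts the counting argument that Mihail, Papadimitriou and Saberi~\cite{MPS} gave for $A=0$. Part (b) is standard.

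(a) Label each link by its sender and its rank among the sender's $m$ links. Fix a set $S$ of $s\le N/2$ vertices and a set of $r\le\beta s$ labels, where $\beta\in(0,1)$ is chosen below. We bound the probability that exactly these links join $S$ to its complement.

Let $a_t$ be the number of vertices before $t$ that lie on the same side as $t$. Suppose that a link of $t\ge4$ is about to be placed, and that the history so far agrees with our event. The total degree of those $a_t$ vertices is at most $2ma_t+r+m$. Their total weight $\sum(k_i+A)$ is therefore at most $\kappa(a_t+r+1)$. The total weight of all earlier vertices is at least $\kappa(t-1)-2m\ge\kappa(t-3)$. So the link stays on its side with probability at most
\[
q_t=\frac{a_t+r+1}{t-3},\qquad\text{and}\qquad q_t\ge\frac{r+1}N .
\]
Our event has probability at most $(N/(r+1))^r\prod_{t=4}^Nq_t^m$. On the two sides, $a_t$ runs through $0,\dots,s-1$ and $0,\dots,N-s-1$. Hence
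\[
\prod_{t=4}^Nq_t\le\frac{(s+r)!\,(N-s+r)!}{r!^2\,(N-3)!}\le N^3\binom Nr^2\binom Ns^{-1}.
\]
Each of $\binom{mN}r$, $\binom Nr$ and $(N/(r+1))^r$ is at most $(emN/(\beta s))^{\beta s}$. We sum over $S$, over $r$ and over the labels. The probability that some set of size $s$ has at most $\beta s$ boundary links is at most
\[
N^{3m+1}\Bigl(\frac{emN}{\beta s}\Bigr)^{(2m+2)\beta s}\binom Ns^{1-m}\le N^{3m+1}\Bigl(\frac Ns\Bigr)^{-s/2}.
\]
The last inequality holds for small $\beta=\beta(m)$, because $m\ge2$ and $N/s\ge2$. The sum of these bounds over $6m+6\le s\le N/2$ tends to zero. Smaller sets have at least one boundary link, since the network is connected.

The total degree of $S$ is at most $2m|S|$ plus its number of boundary links. So the conductance is at least a constant $\Phi(m)>0$, with probability tending to one. By Cheeger's inequality \cite{LP}, every nonzero eigenvalue of $L$ is then at least $\Phi(m)^2/2$.

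(b) Let $X=k_i+A$. When a link is placed and the total weight is $D$, the conditional mean of $\Gamma(X+s)/\Gamma(X)$ is multiplied by $1+s/D$. For each of the $m$ links of vertex $t$ we have $D=\kappa t+O(1)$ and $D\ge2\alpha$. The product of these factors over $i<t\le N$ is $O((N/i)^{sm/\kappa})$. The initial value of $X$ is $\alpha$, and (b) follows. \qed

\section{Why a hub sees independent branches}\label{app:hub}

We prove Lemma~\ref{lem:hub}. We use the P\'olya urn representation of Refs.~\cite{BBCS} and \cite[Chapter~5]{Hofstad}. Let $\psi_1=1$, and for $t\ge2$ let $\psi_t$ be independent Beta variables with parameters $\alpha$ and $\kappa(t-1)-m$. Put $\Pi_t=\prod_{j=2}^t(1-\psi_j)$. The representation states that the network can be generated as follows: given $\psi=(\psi_t)$, all links are independent, and a link of $t$ goes to $i<t$ with probability $\psi_i\Pi_{t-1}/\Pi_i$.

The variable $\ln(1-\psi_t)$ has mean $-(1-\chi)/t+O(t^{-2})$ and variance $O(t^{-2})$. Hence
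\begin{align}
t^{1-\chi}\,\Pi_t\ \text{ converges almost surely to a limit in }(0,\infty).\label{eq:Pi}
\end{align}
In Steps 1 to 3, $i=i_N$ is any deterministic sequence with $i/N\to0$.

\emph{Step 1: the degree of $i$.} Let $D_i$ be the number of links sent to $i$, so that $0\le k_i-D_i\le m$. Its conditional mean is
\[
\mu_i=\E[D_i\mid\psi]=\frac{m\psi_i}{\Pi_i}\sum_{t=i}^{N-1}\Pi_t .
\]
By Eq.~\eqref{eq:Pi}, $\mu_i\ge\zeta\,i\psi_i\,(N/i)^\chi$ for $i\le N/2$, where the random number $\zeta>0$ does not depend on $i$ or $N$. The variables $1/(i\psi_i)$ are tight, because $\kappa t\psi_t$ converges in law to a Gamma variable as $t\to\infty$. The conditional variance of $D_i$ is at most $\mu_i$. Therefore
\begin{align}
\mu_i\to\infty\ \text{ and }\ D_i/\mu_i\to1\ \text{ in probability, and }\ (N/i)^\chi/k_i\ \text{ is tight.}\label{eq:deg}
\end{align}

\emph{Step 2: two random links of $i$.} We compare two experiments, each of which produces a network with two marked links.
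\begin{itemize}
\item In the first, we generate the network and choose $f,f'$ independently and uniformly among the links sent to $i$.
\item In the second, we generate the network and choose labels $f,f'$ among the links of the vertices $t>i$, with probabilities proportional to $\Pi_{t-1}$. Given $\psi$, the two labels and the network are independent. We then redirect $f$ and $f'$ to $i$.
\end{itemize}
Fix $\psi$ and an outcome $(G,f,f')$ in which $f\ne f'$ both go to $i$. In the first experiment its probability is $\Pr(G\mid\psi)/D_i^2$. In the second, $f$ is chosen with probability $\Pr(f\text{ goes to }i\mid\psi)/\mu_i$. Since the links are independent given $\psi$, the outcome has probability $\Pr(G\mid\psi)/\mu_i^2$. By Eq.~\eqref{eq:deg}, the total variation distance between the two experiments tends to zero.

In the second experiment, Eq.~\eqref{eq:Pi} lets us replace the weights $\Pi_{t-1}$ by $t^{\chi-1}$, again at a vanishing cost in total variation. The senders of $f$ and $f'$ are then independent of each other and of the network. Their positions are asymptotically uniform on $(0,1)$. Away from position zero, their law has a bounded continuous density with respect to the uniform law on the vertices.

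We can therefore apply the local limit theorem to the network before the redirection. The balls of any fixed radius around the two senders converge to balls in two independent P\'olya point trees with uniform root positions. With probability tending to one they are disjoint, since ball sizes are tight and the largest atom of the law of a sender tends to zero. They also avoid $i$, since all positions in the tree are positive and the position of $i$ tends to zero. Redirecting $f$ removes one uniformly chosen parent of the root, together with everything behind it. What remains is a branch.

Thus, up to any fixed depth, the parts of the network behind two independent uniform links of $i$ converge to two independent branches. With probability tending to one they are disjoint, and each is attached to $i$ by its marked link only.

\emph{Step 3: the walk from $i$.} The probability of a first return to $i$ at step $j$ is an average, over the links of $i$, of a bounded function of a finite part of the network behind the link. By Step 2, its mean converges to the value for a branch and its variance tends to zero. The return probability $(P^j)_{ii}$ is a polynomial in the first-return probabilities. Hence $(P^j)_{ii}\to M_j$ in probability.

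For $v\ne i$, let $h_r(v)$ be the probability that the discrete walk from $i$ is at $v$ after $r$ steps without having returned to $i$. Splitting at the last visit to $i$ gives $(P^j)_{iv}\le\sum_{r=1}^jh_r(v)$. For $r,r'\le j$, the sum $\sum_vh_r(v)h_{r'}(v)$ is at most the probability that the parts of depth $j$ behind two independent uniform links intersect. Its mean tends to zero by Step 2. Consequently
\[
Y_i=\sum_v\bigl((P^j)_{iv}-M_j\delta_{iv}\bigr)^2\in[0,2]
\]
tends to zero in probability. The sequence $i_N=o(N)$ was arbitrary, so
\begin{align}
\max_{i\le N/\ln N}\E Y_i^2\longrightarrow0 .\label{eq:Y}
\end{align}

\emph{Step 4: the weights $\nu$.} Let $\Sigma_N=\sum_{i\le N}(N/i)^{2\chi}$. Since $\gamma\le3$, we have $2\chi\ge1$, and the indices $i>N/\ln N$ contribute $o(\Sigma_N)$. Lemma~\ref{lem:global}(b) with $s=4$, the Cauchy--Schwarz inequality and Eq.~\eqref{eq:Y} give
\[
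\E\sum_ik_i^2Y_i=o(\Sigma_N).
\]
It remains to show that $\Sigma_N/Q$ is tight. Let $q>0$. Equation~\eqref{eq:deg} holds along every sequence $i_N=o(N)$. So there is $\beta>0$ such that $\Pr(k_i<\beta(N/i)^\chi)\le q$ for all $i\le N/\ln N$ and all large $N$. By Markov's inequality, with probability at least $1-2q$, the indices with $k_i<\beta(N/i)^\chi$ carry at most half of $\sum_{i\le N/\ln N}(N/i)^{2\chi}$. On that event $Q\ge\beta^2\Sigma_N/3$ for large $N$. Hence $\sum_i\nu_iY_i\to0$ in probability. \qed

\begin{thebibliography}{99}

\bibitem{NM} M.A.~Nowak, R.M.~May, Evolutionary games and spatial chaos, Nature 359 (1992) 826--829.

\bibitem{Ohtsuki} H.~Ohtsuki, C.~Hauert, E.~Lieberman, M.A.~Nowak, A simple rule for the evolution of cooperation on graphs and social networks, Nature 441 (2006) 502--505.

\bibitem{Taylor} P.D.~Taylor, T.~Day, G.~Wild, Evolution of cooperation in a finite homogeneous graph, Nature 447 (2007) 469--472.

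\bibitem{Chen} Y.-T.~Chen, Sharp benefit-to-cost rules for the evolution of cooperation on regular graphs, Ann. Appl. Probab. 23 (2013) 637--664.

\bibitem{Santos} F.C.~Santos, J.M.~Pacheco, Scale-free networks provide a unifying framework for the emergence of cooperation, Phys. Rev. Lett. 95 (2005) 098104.

\bibitem{MFH} W.~Maciejewski, F.~Fu, C.~Hauert, Evolutionary game dynamics in populations with heterogeneous structures, PLoS Comput. Biol. 10 (2014) e1003567.

\bibitem{Konno} T.~Konno, A condition for cooperation in a game on complex networks, J. Theor. Biol. 269 (2011) 224--233.

\bibitem{BA} A.-L.~Barab\'asi, R.~Albert, Emergence of scaling in random networks, Science 286 (1999) 509--512.

\bibitem{DMS} S.N.~Dorogovtsev, J.F.F.~Mendes, A.N.~Samukhin, Structure of growing networks with preferential linking, Phys. Rev. Lett. 85 (2000) 4633--4636.

\bibitem{Allen} B.~Allen, G.~Lippner, Y.-T.~Chen, B.~Fotouhi, N.~Momeni, S.-T.~Yau, M.A.~Nowak, Evolutionary dynamics on any population structure, Nature 544 (2017) 227--230; arXiv:1605.06530.

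\bibitem{McAvoy} A.~McAvoy, B.~Allen, M.A.~Nowak, Social goods dilemmas in heterogeneous societies, Nat. Hum. Behav. 4 (2020) 819--831.

\bibitem{Meng} Y.~Meng, S.P.~Cornelius, Y.-Y.~Liu, A.~Li, Doubly heterogeneous networks facilitate the emergence of collective cooperation, arXiv:2308.02824.

\bibitem{Iso} B.~Allen, G.~Lippner, M.A.~Nowak, Evolutionary games on isothermal graphs, Nat. Commun. 10 (2019) 5107.

\bibitem{Barrat} A.~Barrat, R.~Pastor-Satorras, Rate equation approach for correlations in growing network models, Phys. Rev. E 71 (2005) 036127.

\bibitem{BBCS} N.~Berger, C.~Borgs, J.T.~Chayes, A.~Saberi, Asymptotic behavior and distributional limits of preferential attachment graphs, Ann. Probab. 42 (2014) 1--40.

\bibitem{Hofstad} R.~van der Hofstad, Random Graphs and Complex Networks, Vol.~2, Cambridge University Press, 2024.

\bibitem{GHHR} A.~Garavaglia, R.S.~Hazra, R.~van der Hofstad, R.~Ray, Universality of the local limit of preferential attachment models, arXiv:2212.05551.

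\bibitem{Hermon} J.~Hermon, S.~Li, D.~Yao, L.~Zhang, Mean field behavior during the Big Bang regime for coalescing random walks, Ann. Probab. 50 (2022) 1813--1884.

\bibitem{Cooper} C.~Cooper, R.~Els\"asser, H.~Ono, T.~Radzik, Coalescing random walks and voting on connected graphs, SIAM J. Discrete Math. 27 (2013) 1748--1758.

\bibitem{MPS} M.~Mihail, C.~Papadimitriou, A.~Saberi, On certain connectivity properties of the Internet topology, J. Comput. Syst. Sci. 72 (2006) 239--251.

\bibitem{LP} D.A.~Levin, Y.~Peres, Markov Chains and Mixing Times, 2nd ed., American Mathematical Society, 2017.

\end{thebibliography}

\end{document}
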